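# Optimal semi-parametric inference for the absorption features of a growth-fragmentation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the absorption probability of a growth-fragmentation process from $n$ observed jumps. Azaïs and Genadot proved that a plug-in estimator is consistent in $L^1$, with no rate. For an arbitrary law of the jumps, we find the exact local minimax rate, both in $L^1$ and in the uniform norm, and we show that one estimator without tuning parameters always attains it. We give necessary and sufficient conditions for this rate to be $n^{-1/2}$. In that case the estimator satisfies a functional central limit theorem and attains the optimal constant. The uniform results hold whenever absorption is not certain.

## 1 Introduction

This paper concerns a process which grows exponentially at rate $r$ above the level $1$. At the times of a Poisson process of rate $\lambda$, it is multiplied by independent fractions $Y$ of law $G$. Once below $1$, it stays there. The problem is to estimate the probability $p(x)$ of absorption from $x$, given the first $n$ jumps of one trajectory. Azaïs and Genadot (2015) assume that $G$ has a bounded density with $\mathbb E[1/Y]<1+r/\lambda$, and that this density is estimated consistently in a weighted $L^1$ norm. Their main theorem says that the numerical solution of an estimated Fredholm equation then tends to $p$ in $L^1(1,\infty)$, in probability. They check the hypothesis on the density estimator for Hölder densities vanishing near $0$.

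The model is due to Kovacevic and Pflug (2011). Henshaw et al. (2023) express $p$ as the tail of a perpetuity, identify the net profit condition $\lambda\mathbb E\log(1/Y)<r$, and compute $p$ when $G$ is a power law. For the classical risk process, nonparametric estimation of ruin probabilities goes back to Frees (1986) and Hipp (1989). The method of differentiating the plug-in map is used by Pitts (1994) for compound distributions and by Grübel and Pitts (2000) for perpetuities. For the present model, we know of no earlier rate, limit law or lower bound. We measure optimality on neighbourhoods defined by bounded density ratios, as do Dang et al. (2023) for the mean and Feldman et al. (2024) for the Wasserstein distance.

Our estimator is the absorption probability of the model built on the empirical law of the fractions. Theorem 3.3 improves the theorem of Azaïs and Genadot in three ways.

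- The law $G$ needs no density, and convergence is almost sure. It is uniform in $x$ under the net profit condition alone.
- The exact order of the local minimax risk is found for every model in the range of consistency, including those for which $n^{-1/2}$ is out of reach.
- The models with rate $n^{-1/2}$ are characterized, and for them we obtain the limit law and the exact minimax constant.

Theorem 3.4 shows that the conditions cannot be relaxed and treats the critical case. Theorem 3.5 extends the optimal $L^1$ rate to the whole distribution of the hitting time. The main tool is an exact perturbation formula for $p$ (Proposition 3.2). Its kernel is positive, so it gives lower bounds as well as upper bounds.

Section 2 describes the model and the statistical framework. The results are stated in Section 3 and illustrated in Section 4. Technical lemmas and proofs are in Appendices A and B.

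## 2 Problem formulation

### 2.1 A growth-fragmentation model

The growth rate $r>0$ is fixed and known. A *model* is a pair $(\lambda,G)$, where $\lambda>0$ and $G$ is any probability measure on $(0,1)$. Let $(S_i)$ and $(Y_i)$ be independent i.i.d. sequences, exponential with rate $\lambda$ and of law $G$ respectively. The post-jump locations are $Z_0=x>0$ and
$$Z_k=\Phi(Z_{k-1},S_k)\,Y_k,\qquad \Phi(x,t)=x+(x-1)^+(e^{rt}-1).$$
With $\tau=\inf\{k\ge0:Z_k\le1\}$, we put $p(x)=\mathbb P_x(\tau<\infty)$ and $t_m(x)=\mathbb P_x(\tau=m)$. Throughout, $q\in\{1,\infty\}$, and $\|\cdot\|_q$ is the $L^1$ norm or the uniform norm on $(1,\infty)$.

Write $\theta=\lambda/r$, $\xi=-\log Y$ and
$$h(z)=\theta\,\mathbb P(\xi>z),\qquad z\ge0.$$
We identify a model with its function $h$. Models then form a convex set: the nonincreasing right-continuous functions with $h(0)>0$ and $h(\infty)=0$. Define
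$$\rho_\infty=\int_0^\infty h(z)\,dz=\theta\,\mathbb E\xi,\qquad \rho_1=\int_0^\infty e^zh(z)\,dz=\theta\,(\mathbb E[1/Y]-1).$$
The condition of Azaïs and Genadot is $\rho_1<1$. The net profit condition $\rho_\infty<1$ is strictly weaker. Objects attached to another model carry the same prime, hat or index as that model.

### 2.2 Semi-parametric framework

We observe $(S_i,Y_i)_{i\le n}$, which can be read from a trajectory whether or not it has been absorbed. Let $\overline S_n$ be the mean of $S_1,\dots,S_n$. The estimators $\widehat p_n$ and $\widehat t_{m,n}$ are the functions $p$ and $t_m$ of the model
$$\widehat\lambda_n=1/\overline S_n,\qquad \widehat G_n=\frac1n\sum_{i\le n}\delta_{Y_i}.$$
The numerical scheme of Azaïs and Genadot, stopped after $m$ iterations, returns $\widehat p_{n,m}=\sum_{k=1}^{m+1}\widehat t_{k,n}$.

For $0<\eta\le1/2$, let $\mathcal V_\eta$ be the set of models given by
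$$\lambda'G'(dy)=(1+g(y))\,\lambda G(dy),\qquad |g|\le\eta.\tag{1}$$
They satisfy $|h'-h|\le\eta h$ and $|dG'/dG-1|\le4\eta$. The local minimax risk is
$$R_{n,q}(\eta)=\inf_{\widetilde p}\ \sup_{h'\in\mathcal V_\eta}\mathbb E'\big[1\wedge\|\widetilde p-p'\|_q\big].$$
The infimum is over all measurable functions of $x$ and the data, which may depend on the centre $(\lambda,G)$ and on $\eta$. We write $\widehat R_{n,q}(\eta)$ for the supremum when $\widetilde p=\widehat p_n$. Truncating the loss matters only for $q=1$, where $\widehat p_n$ fails to be integrable with positive probability.

The rates will be
$$\varepsilon_{n,1}=\int_0^\infty e^z\,\varphi_n\big(\mathbb P(\xi>z)\big)\,dz,\qquad \varphi_n(u)=u\wedge\sqrt{u/n},$$
$$\varepsilon_{n,\infty}=\inf_{b\ge0}\Big\{\mathbb E(\xi-b)^++\sqrt{\mathbb E(\xi\wedge b)^2/n}\Big\}.$$
The first is familiar from the study of empirical measures in the Wasserstein distance (Bobkov and Ledoux, 2019). If $\rho_q<\infty$, then $\varepsilon_{n,q}\to0$ and $\sqrt n\,\varepsilon_{n,q}\to J_q$ by Lemma A.1, where
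$$J_1=\int_0^\infty e^z\sqrt{\mathbb P(\xi>z)}\,dz,\qquad J_\infty=\sqrt{\mathbb E\xi^2}.$$

## 3 Main results

We first describe how $p$ depends on the model, and then turn to its estimation. All the proofs are in Appendix B.

### 3.1 Dependence on the characteristics

Convolutions are taken on $[0,\infty)$, and an integrable function is identified with the measure of which it is the density. When $\rho_\infty<1$, set
$$U=\delta_0+\sum_{k\ge1}h^{*k},\qquad \kappa=\sum_{k\ge1}\frac{h^{*k}}k.$$
Since $\kappa$ is integrable, there is an infinitely divisible law $\mu$ on $[0,\infty)$ with Laplace transform
$$\psi(s)=\exp\Big(-\int_0^\infty\frac{1-e^{-sz}}{1-e^{-z}}\,\kappa(z)\,dz\Big).\tag{2}$$

**Proposition 3.1.** *If $\rho_\infty\ge1$, then $p\equiv1$. If $\rho_\infty<1$, then $\mu$ has a density and $p(x)=\mu((\log x,\infty))\in(0,1)$ for $x>1$. In this case $\int_1^\infty p(x)x^{-2}dx=\rho_\infty$. Finally, $\|p\|_1<\infty$ if and only if $\rho_1<1$, and then $\|p\|_1=\rho_1/(1-\rho_1)$.*

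We do not claim this proposition as new. The threshold is in Henshaw et al. (2023). Formula (2) belongs to the theory of exponential functionals of Lévy processes (Bertoin and Yor, 2005; Berg, 2007; Alili et al., 2014). We include a short direct proof.

For a bounded integrable function $d$ on $[0,\infty)$, put $Td(z)=\int_z^\infty d$ and
$$N_1(d)=\int_0^\infty e^z|d(z)|\,dz,\qquad N_\infty(d)=\sup|d|+\sup|Td|,$$
$$D_hd(x)=\int_0^\infty\big(p(xe^{-z})-p(x)\big)\frac{(U*d)(z)}{1-e^{-z}}\,dz.\tag{3}$$
For $0<a<1$, let $\mathcal H(a)$ be the convex set of models with $h(a)\ge a$, $h(0)\le1/a$ and $\rho_\infty\le1-a$. Every model with $\rho_\infty<1$ lies in $\mathcal H(a)$ for all small $a$.

**Proposition 3.2.** *Let $h,h'$ be models with $\rho_\infty,\rho'_\infty<1$, and let $h_t=h+t(h'-h)$.*

*(i) We have $p'-p=\int_0^1D_{h_t}(h'-h)\,dt$.*

*(ii) If $h,h'\in\mathcal H(a)$, then $\|p'-p\|_\infty\le C_aN_\infty(h'-h)$. If $\rho_1,\rho_1'<1$, then*
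$$\|p'-p\|_1\le\frac{N_1(h'-h)}{(1-\rho_1)(1-\rho_1')}.$$

*(iii) If $\rho_q<1$, then $D_h$ is bounded from $N_q$ to $\|\cdot\|_q$. For models $h',h''$ within a small $N_q$-distance $\delta$ of $h$,*
$$\|p''-p'-D_h(h''-h')\|_q\le\omega(\delta)\,N_q(h''-h'),\qquad\text{where }\lim_{\delta\to0}\omega(\delta)=0.$$

*(iv) If $h\le h'$, then $p'(x)-p(x)\ge(1-p'(x))\int_{\log x}^\infty U*(h'-h)$ for $x>1$.*

### 3.2 Absorption probability

When $\rho_\infty<1$, let $\Lambda_x(y)=D_h\mathbf 1_{[0,-\log y)}(x)$. When moreover $J_\infty<\infty$, let $\mathbb G$ be a centred Gaussian process with covariance
$$\mathbb E[\mathbb G(x_1)\mathbb G(x_2)]=\theta^2\,\mathbb E[\Lambda_{x_1}(Y)\Lambda_{x_2}(Y)].$$

**Theorem 3.3.** *Let $q\in\{1,\infty\}$, and let $(\lambda,G)$ be any model with $\rho_q<1$.*

*(i) Almost surely, $\|\widehat p_n-p\|_q\to0$.*

*(ii) Let $0<\eta\le1/2$ satisfy $(1+\eta)\rho_q<1$. There are constants $0<c\le C<\infty$, depending only on $(\theta,G,\eta)$, such that for all $n\ge1$,*
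$$c\,\varepsilon_{n,q}\le R_{n,q}(\eta)\le\widehat R_{n,q}(\eta)\le C\,\varepsilon_{n,q}.$$

*(iii) The sequence $\sqrt n\,\|\widehat p_n-p\|_q$ is bounded in probability if and only if $J_q<\infty$. In that case $\sqrt n(\widehat p_n-p)$ converges in law, for the norm $\|\cdot\|_q$, to a continuous version of $\mathbb G$, and*
$$\lim_{\eta\to0}\liminf_{n\to\infty}\sqrt n\,R_{n,q}(\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}\sqrt n\,\widehat R_{n,q}(\eta)=\mathbb E\|\mathbb G\|_q.\tag{4}$$

For convergence in law in $L^1$, we replace $\widehat p_n$ by $0$ on the event $\{\widehat\rho_1\ge1\}$, whose probability tends to $0$. By (ii), no estimator has local risk $O(n^{-1/2})$ when $J_q=\infty$.

The next theorem covers all the remaining models. When $\rho_\infty\le1$, the model $h^\circ(z)=e^{-z}h(z)$ satisfies $\rho^\circ_\infty<1$, and we set $W(x)=\int_0^{\log x}e^y\mu^\circ(dy)$.

**Theorem 3.4.**

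*(i) If $\rho_\infty>1$, then almost surely $\widehat p_n=p\equiv1$ for all large $n$.*

*(ii) If $\rho_\infty\le1\le\rho_q$, then $R_{n,q}(\eta)\ge1/2$ for all $n$ and $\eta$.*

*(iii) If $\rho_\infty=1$, then almost surely $\widehat p_n\to p$ uniformly on bounded intervals. If also $J_\infty<\infty$, then $\sqrt n(p-\widehat p_n)$ converges in law, uniformly on bounded intervals, to $\theta J_\infty\,\mathcal N^+W$, where $\mathcal N$ is standard normal.*

In particular, $\widehat p_n$ is strongly consistent on bounded intervals for every model.

### 3.3 Distribution of the hitting time

Azaïs and Genadot also prove consistency for each fixed $t_m$. The following result controls all values of $m$ together.

**Theorem 3.5.** *If $\rho_q<1$, then almost surely*
$$\lim_{n\to\infty}\Big\|\sum_{m\ge1}|\widehat t_{m,n}-t_m|\Big\|_q=0\qquad\text{and}\qquad\lim_{n,m\to\infty}\|\widehat p_{n,m}-p\|_q=0.$$
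*If $(1+\eta)\rho_1<1$, then*
$$\sup_{h'\in\mathcal V_\eta}\mathbb E'\Big[1\wedge\sum_{m\ge1}\|\widehat t_{m,n}-t'_m\|_1\Big]\le C\varepsilon_{n,1},$$
*and this supremum is at least $c\,\varepsilon_{n,1}$ for any estimators of $(t_m)$. Finally, on $\{\widehat\rho_1<1\}$,*
$$\|\widehat p_n-\widehat p_{n,m}\|_1=\Big(\frac{\widehat\theta+\widehat\rho_1}{\widehat\theta+1}\Big)^{m+1}\frac{\widehat\rho_1}{1-\widehat\rho_1}.\tag{5}$$

By (5), the numerical error in $L^1$ is almost surely $o(n^{-1/2})$ when $\rho_1<1$ and $m/\log n\to\infty$.

## 4 Illustration

Let $G(dy)=\alpha y^{\alpha-1}dy$. Then $\rho_\infty=\theta/\alpha$ and $J_\infty<\infty$. Hence $\widehat p_n$ converges uniformly at rate $n^{-1/2}$, with the optimal constant, whenever $\theta<\alpha$. This includes uniform fractions with $\lambda<r$, for which $\rho_1=\infty$. The $L^1$ theory applies when $\theta<\alpha-1$. Splitting the integral defining $\varepsilon_{n,1}$ at $z=\alpha^{-1}\log n$ gives
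$$\varepsilon_{n,1}\asymp\begin{cases}n^{-(1-1/\alpha)}&\text{if }1<\alpha<2,\\ n^{-1/2}\log n&\text{if }\alpha=2,\\ n^{-1/2}&\text{if }\alpha>2.\end{cases}$$
The example $\alpha=11$, $\theta=1$ simulated by Azaïs and Genadot falls in the last case.

Now let $\mathbb P(\xi>z)=(1+z)^{-\beta}$ with $\theta<\beta-1$. Then $\rho_\infty<1$ and $\rho_1=\infty$. The optimal uniform rate is $n^{-(1-1/\beta)}$ for $\beta<2$, $\sqrt{\log n/n}$ for $\beta=2$, and $n^{-1/2}$ for $\beta>2$.

## Appendix A. Some technical lemmas

**Lemma A.1.** *If $\rho_q<\infty$, then $\varepsilon_{n,q}\to0$, and $\sqrt n\,\varepsilon_{n,q}$ is nondecreasing, with first term $\rho_q/\theta$ and limit $J_q$. On $\mathcal V_{1/2}$ we have $\varepsilon'_{n,q}\le3\varepsilon_{n,q}$. Moreover $J_1<\infty$ implies $J_\infty<\infty$.*

**Proof.** For $q=1$, the first sentence follows from dominated and monotone convergence. For $q=\infty$, only the limit $J_\infty$ needs an argument. For $0<b<\operatorname{ess\,sup}\xi$, monotonicity of the two terms in the infimum gives
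$$\min\Big\{\sqrt n\,\mathbb E(\xi-b)^+,\sqrt{\mathbb E(\xi\wedge b)^2}\Big\}\le\sqrt n\,\varepsilon_{n,\infty}\le J_\infty.$$
Let $n\to\infty$, then $b\uparrow\operatorname{ess\,sup}\xi$. The other claims follow from $G'\le3G$ and from $(e^z-1)\sqrt{\mathbb P(\xi>z)}\le J_1$. ∎

For i.i.d. copies of a variable $\zeta\ge0$, write $e_n^\zeta(z)=n^{-1}\sum_{i\le n}\mathbf 1_{\{\zeta_i>z\}}-\mathbb P(\zeta>z)$, $z\ge0$. A direct computation gives
$$\widehat h_n-h=\frac{d_n}{\lambda\overline S_n},\qquad d_n=\theta e_n^\xi+(1-\lambda\overline S_n)h=\frac1n\sum_{i\le n}\big(\theta\mathbf 1_{[0,\xi_i)}-\lambda S_ih\big).\tag{6}$$

**Lemma A.2.** *For a universal constant $C_0$,*
$$\begin{gathered}n\,\mathbb E\sup|e_n^\zeta|^2\le C_0\,\mathbb P(\zeta>0),\qquad n\,\mathbb E\sup|Te_n^\zeta|^2\le C_0\,\mathbb E\zeta^2,\\ n\,\mathbb E\big[N_1(e_n^\zeta)^2\big]\le\Big(\int_0^\infty e^z\sqrt{\mathbb P(\zeta>z)}\,dz\Big)^2.\end{gathered}\tag{7}$$
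*If $\rho_q<\infty$, then $N_q(e_n^\xi)$ and $N_q(\widehat h_n-h)$ tend to $0$ almost surely. Moreover, uniformly on $\mathcal V_{1/2}$,*
$$\mathbb E'N_q(e_n^{\xi'})\le C\varepsilon_{n,q},\qquad\mathbb E'\big[1\wedge N_q(\widehat h_n-h')\big]\le C\varepsilon_{n,q}.$$

**Proof.** The processes $e_n^\zeta$ and $Te_n^\zeta$ are centred empirical means over the classes $\{\mathbf 1_{\{\cdot>z\}}\}_{z\ge0}$ and $\{(\cdot-z)^+\}_{z\ge0}$. Each class is totally ordered, hence VC-subgraph of index at most $2$, and is pointwise measurable. Such a class with a square-integrable envelope is Donsker. The supremum of its empirical process has $L^2$ norm at most a universal multiple of that of the envelope (van der Vaart and Wellner, 1996, Theorems 2.5.2, 2.6.7 and 2.14.1). This gives the first two bounds. The third is Minkowski's inequality.

The almost sure convergence follows from the Glivenko–Cantelli theorem, the strong law for $\xi$ or $e^\xi$, and Scheffé's lemma.

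Since $\mathbb E|e_n^\xi(z)|\le2\varphi_n(\mathbb P(\xi>z))$, we have $\mathbb EN_1(e_n^\xi)\le2\varepsilon_{n,1}$. Since $e_n^\xi=e_n^{\xi\wedge b}+e_n^\xi\mathbf 1_{[b,\infty)}$, we have for every $b$
$$\mathbb EN_\infty(e_n^\xi)\le\sqrt{C_0/n}+\sqrt{C_0\,\mathbb E(\xi\wedge b)^2/n}+2\,\mathbb E(\xi-b)^+.$$
By (6) and $\operatorname{Var}(\lambda\overline S_n)=1/n$, splitting on $\{\lambda\overline S_n\ge1/2\}$ gives
$$\mathbb E\big[1\wedge N_q(\widehat h_n-h)\big]\le2\theta\,\mathbb EN_q(e_n^\xi)+2N_q(h)/\sqrt n+4/n.$$
Apply these bounds to each $h'\in\mathcal V_{1/2}$ and use Lemma A.1. ∎

We index by $g$ the objects of the model (1). If the total variation distance between two laws of the data is $\mathrm{TV}$, then for any statistic $\widetilde u$, any pseudo-metric $\ell$ and any points $u_0,u_1$,
$$\mathbb E_0\,\ell(\widetilde u,u_0)+\mathbb E_1\,\ell(\widetilde u,u_1)\ge(1-\mathrm{TV})\,\ell(u_0,u_1).\tag{8}$$
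This is Le Cam's inequality, obtained by integrating the triangle inequality against the minimum of the two laws.

**Lemma A.3.** *If $0\le g,g'\le1/2$ and $n\int(g-g')^2dG\le1/2$, the laws of the data under $g$ and $g'$ satisfy $\mathrm{TV}\le1/2$.*

**Proof.** Put $u=1+g$ and $u'=1+g'$. Under $g$, one observation has density $\lambda u(y)\exp(-\lambda s\int u\,dG)$ with respect to $ds\,G(dy)$. The Kullback divergence for one observation is therefore
$$\frac{\int\big(u\log(u/u')+u'-u\big)\,dG}{\int u\,dG}\le\int\frac{(u-u')^2}{u'}\,dG\le\frac1{2n}.$$
Pinsker's inequality concludes. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Proposition 3.1

We have $\log Z_k\le\log x+\sum_{i\le k}(rS_i-\xi_i)$. The steps of this walk are nondegenerate, are negative with positive probability, and have mean $(1-\rho_\infty)/\theta$. Thus $p>0$ always, and $p\equiv1$ if $\rho_\infty\ge1$. By Lévy's zero-one law, $p(Z_k)\to\mathbf 1_{\{\tau<\infty\}}$. Since $p$ is positive and nonincreasing, $Z_k\to\infty$ almost surely on $\{\tau=\infty\}$.

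Now let $h\in\mathcal H(a)$. From (2),
$$\frac{\psi(s+1)}{\psi(s)}=\exp\Big(-\int e^{-sz}\kappa(z)\,dz\Big)=1-\int e^{-sz}h(z)\,dz.$$
Inverting the Laplace transform gives
$$(1-e^{-y})\,\mu(dy)=(h*\mu)(y)\,dy.\tag{9}$$
The law $\mu$ is that of the sum of the points of a Poisson process of intensity $\kappa(z)/(1-e^{-z})$. This intensity is at least $a/z$ on $(0,a]$. For $0<y\le a$, the probability that there is no point in $(y,a]$ is thus at most $(y/a)^a$, and so $\mu([0,y])\le(y/a)^a$. Hence $\mu$ has no atom at $0$. By (9), it has a density, bounded by $\theta\mu([0,y])/(1-e^{-y})\le C_a(1+y^{a-1})$. In particular,
$$\sup_y\mu((y-z,y])\le1\wedge C_az^a.\tag{10}$$

Put $v(x)=\mu((-\infty,\log x])$. Since $(h*\mu)(\log x)=\theta(v(x)-\mathbb Ev(xY))$, equation (9) reads
$$(x-1)\frac{dv}{dx}=\theta\big(v(x)-\mathbb Ev(xY)\big)\quad\text{for almost every }x>1.$$
So $t\mapsto e^{-\lambda t}v(\Phi(x,t))$ is absolutely continuous with derivative $-\lambda e^{-\lambda t}\,\mathbb Ev(\Phi(x,t)Y)$. Integrating over $t>0$ gives $v(x)=\mathbb E_xv(Z_1)$. The bounded martingale $v(Z_k)$ tends to $\mathbf 1_{\{\tau=\infty\}}$, and hence $v=1-p$. For $x>1$, the variable $Z_1$ is unbounded, so $v(x)=\mathbb E_xv(Z_1)>0$.

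Finally, $\int_1^\infty p(x)x^{-2}dx=1-\psi(1)=\rho_\infty$. The exponential formula for Poisson processes gives
$$1+\|p\|_1=\int e^y\mu(dy)=\exp\int e^z\kappa(z)\,dz=\exp\sum_{k\ge1}\frac{\rho_1^k}k,$$
which proves the last assertion. ∎

### B.2 Proof of Proposition 3.2

*(i)* Put $d=h'-h$. All the $h_t$ lie in one set $\mathcal H(a)$. By (10), the integrals $D_{h_t}d(x)$ converge absolutely, are uniformly bounded, and are continuous in $x$. Termwise differentiation shows that $t\mapsto\kappa_t$ is continuously differentiable in $L^1(0,\infty)$, with derivative $U_t*d$. Hence, for $s>0$,
$$\partial_t\frac{1-\psi_t(s)}s=\int_0^\infty\psi_t(s)\,\frac{1-e^{-sz}}s\;\frac{(U_t*d)(z)}{1-e^{-z}}\,dz.$$
The function $y\mapsto p_t(e^y)$ has Laplace transform $(1-\psi_t(s))/s$. The function $y\mapsto p_t(e^{y-z})-p_t(e^y)=\mu_t((y-z,y])$ has Laplace transform $\psi_t(s)(1-e^{-sz})/s$. Integrating in $t$ shows that the two sides of (i), as continuous functions of $y=\log x$, have the same Laplace transform. They are therefore equal.

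*(ii)* For a finite signed measure $\nu$ on $[0,\infty)$, set $M_1(\nu)=\int e^y|\nu|(dy)$ and $M_\infty(\nu)=\int|\nu|(dy)$. These norms are submultiplicative for convolution, and
$$N_q(\nu*d)\le M_q(\nu)N_q(d),\qquad M_q(U)=\frac1{1-\rho_q}.$$
Write $D_hd=A_\mu(U*d)$, where
$$A_\nu w(e^y)=\int_0^\infty\nu((y-z,y])\,\frac{w(z)}{1-e^{-z}}\,dz.$$
Since $\int e^y|\nu|((y-z,y])\,dy=(e^z-1)M_1(\nu)$, we get
$$\|A_\nu w\|_1\le M_1(\nu)N_1(w).\tag{11}$$
For the uniform norm, use $1/(1-e^{-z})=1+1/(e^z-1)$. By Fubini's theorem, the first term contributes $\int_{[0,y]}Tw(y-u)\,\nu(du)$. Hence
$$\|A_\nu w\|_\infty\le\Big(M_\infty(\nu)+\int_0^\infty\sup_y|\nu((y-z,y])|\,\frac{dz}{e^z-1}\Big)N_\infty(w).\tag{12}$$
By (10) and (12), $\|D_hd\|_\infty\le C_aN_\infty(d)$ on $\mathcal H(a)$. By (11) and $M_1(\mu)=1/(1-\rho_1)$, we have $\|D_hd\|_1\le N_1(d)/(1-\rho_1)^2$. Apply these bounds to $h_t$ and integrate in $t$, noting that $\rho_1$ is affine along the segment.

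*(iii)* By (i), it suffices to show that $D_{h'}\to D_h$ in operator norm along any sequence of models with $N_q(h'-h)\to0$. Along such a sequence $M_q(h'-h)\to0$; for $q=\infty$ this is Scheffé's lemma. The identity $U'-U=U'*U*(h'-h)$ gives $M_q(U'-U)\to0$.

By (ii), $\mu'\to\mu$ weakly. Translations are continuous in $L^1$, so $h*\mu'\to h*\mu$ in $L^1$, and hence $h'*\mu'\to h*\mu$ in $L^1$. By (9), the density of $\mu'$ tends to that of $\mu$ in $L^1$ on compact subsets of $(0,\infty)$. Also $M_q(\mu')\to M_q(\mu)$. Scheffé's lemma then gives $M_q(\mu'-\mu)\to0$.

Thus $A_{\mu'-\mu}\to0$ in operator norm. This follows from (11) when $q=1$, and from (12), (10) and dominated convergence when $q=\infty$.

*(iv)* If $h\le h'$, the integrand in (i) and (3) is nonnegative, so $p$ is monotone in $h$. Keep only $z\ge\log x$ in (3). There $p_t(xe^{-z})=1$, and we conclude with $p_t\le p'$ and $U_t\ge U$. ∎

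### B.3 Proof of Theorem 3.3 (i) and (ii)

**Upper bound.** Fix $\eta$ as in (ii). We have $|\rho_q''-\rho_q'|\le N_q(h''-h')$. So there is $a>0$ with the following property: every model within $N_q$-distance $a$ of $\mathcal V_\eta$ has $\rho_1\le1-a$ if $q=1$, and lies in $\mathcal H(a)$ if $q=\infty$. Proposition 3.2(ii) then gives
$$1\wedge\|p''-p'\|_q\le C\big(1\wedge N_q(h''-h')\big)$$
for all $h'\in\mathcal V_\eta$ and all models $h''$. Taking $h''=\widehat h_n$ and using Lemma A.2 proves (i) and the upper bound in (ii).

For the lower bounds, let $p^*$ be the absorption probability of the model $(1+\eta)h$. If $0\le g\le g'\le\eta$, Proposition 3.2(iv) and $U_g\ge\delta_0$ give $p_{g'}\le p^*$ and
$$p_{g'}(x)-p_g(x)\ge\theta\,(1-p^*(x))\,\mathbb E\big[(g'-g)(Y)\,(\xi-\log x)^+\big].\tag{13}$$
Recall that $p^*(x)<1$ for $x>1$.

**Lower bound for $q=\infty$.** For $n\ge2$, choose by continuity $b>0$ such that $\mathbb E(\xi\wedge b)^2=b^2/n$. Put $g(Y)=\eta(\xi\wedge b)/b$. Then $n\,\mathbb Eg(Y)^2=\eta^2$ and
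$$\mathbb E[g(Y)\xi]=\eta\Big(\mathbb E(\xi-b)^++\sqrt{\mathbb E(\xi\wedge b)^2/n}\Big)\ge\eta\,\varepsilon_{n,\infty}.$$
For $n=1$, the choice $g=\eta$ also satisfies $n\,\mathbb Eg(Y)^2=\eta^2$ and $\mathbb E[g(Y)\xi]\ge\eta\,\varepsilon_{n,\infty}$.

Take $\log x_0=\mathbb E\xi/2$. Since $\mathbb Eg(Y)\le\eta/\sqrt n$ and $\mathbb E\xi/\sqrt n\le\varepsilon_{n,\infty}$, inequality (13) yields
$$p_g(x_0)-p(x_0)\ge\tfrac12\,\theta\eta\,(1-p^*(x_0))\,\varepsilon_{n,\infty}.$$
By Lemma A.3 and (8), $R_{n,\infty}(\eta)$ is at least a quarter of this quantity.

**Lower bound for $q=1$.** We use Assouad's method (see Tsybakov, 2009). Fix $\delta>0$ with $\mathbb P(\xi>3\delta)>0$. For $j\ge3$, let
$$B_j=\{j\delta<\xi\le(j+1)\delta\},\qquad\pi_j=\mathbb P(B_j),\qquad a_j=1\wedge(n\pi_j)^{-1/2}.$$
For $k\ge3$ and $\sigma=(\sigma_3,\dots,\sigma_k)\in\{0,1\}^{k-2}$, put $g_\sigma=\eta\sum_j\sigma_ja_j\mathbf 1_{B_j}$.

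Suppose that $\sigma$ and $\sigma'$ differ only at $j$. Lemma A.3 applies to them. For $e^{(j-2)\delta}<x\le e^{(j-1)\delta}$, inequality (13) gives
$$|p_{g_\sigma}(x)-p_{g_{\sigma'}}(x)|\ge\theta\eta\delta\,(1-p^*(e^\delta))\,\varphi_n(\pi_j).$$
These intervals are disjoint, with lengths proportional to $e^{j\delta}$. Apply (8) at each $x$, average over $\sigma$, and integrate in $x$. For every estimator we obtain
$$\max_\sigma\mathbb E_{g_\sigma}\|\widetilde p-p_{g_\sigma}\|_1\ge c\sum_{j=3}^ke^{j\delta}\varphi_n(\pi_j),\tag{14}$$
with $c$ independent of $n$ and $k$.

To pass to the truncated loss, apply (14) to the pointwise projection of $\widetilde p$ onto $[0,p^*(x)]$. Its error is at most
$$\|p^*\|_1\wedge\|\widetilde p-p_{g_\sigma}\|_1\le(1\vee\|p^*\|_1)\big(1\wedge\|\widetilde p-p_{g_\sigma}\|_1\big),$$
and $\|p^*\|_1<\infty$. Letting $k\to\infty$ gives $R_{n,1}(\eta)\ge c\sum_{j\ge3}e^{j\delta}\varphi_n(\pi_j)$.

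The function $\varphi_n$ is increasing, concave and subadditive. For $z\ge i\delta$ with $i\ge3$, we have $\varphi_n(\mathbb P(\xi>z))\le\sum_{j\ge i}\varphi_n(\pi_j)$. For $z<3\delta$, we have $\varphi_n(\mathbb P(\xi>z))\le\varphi_n(\mathbb P(\xi>3\delta))/\mathbb P(\xi>3\delta)$. Integrating against $e^z$ and summing a geometric series gives $\varepsilon_{n,1}\le C\sum_{j\ge3}e^{j\delta}\varphi_n(\pi_j)$. ∎

### B.4 Proof of Theorem 3.3 (iii)

**Limit law.** Assume $J_q<\infty$, so that $J_\infty<\infty$. By (6) and (7), $\sqrt n\,N_q(d_n)$ is bounded in $L^2$. Proposition 3.2(iii) gives
$$\sqrt n\,\|\widehat p_n-p-D_hd_n\|_q\to0\quad\text{in probability}.$$

We claim that $\sqrt n\,e_n^\xi$ converges in law to a tight Gaussian element of the completion for $N_q$. For $q=\infty$, this is the Donsker property of the two classes in the proof of Lemma A.2. For $q=1$, we use Theorem 2.1 of del Barrio et al. (1999): the empirical process of a real variable $X$ converges in law in $L^1(\mathbb R)$ if $\int_0^\infty\sqrt{\mathbb P(|X|>t)}\,dt<\infty$. Apply it to $X=e^\xi$ and substitute $t=e^z$.

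The variable $\overline S_n$ is independent of $e_n^\xi$, and $D_h$ is bounded. So $\sqrt n\,D_hd_n$ has a Gaussian limit. For the uniform norm, this limit has continuous paths because each $D_hd_n$ is continuous. When $J_1<\infty$, the limits for the two norms agree in law on every bounded interval, and hence coincide.

To compute the covariance, put $s_g=g(Y)-\lambda S\,\mathbb Eg(Y)$ for $g\in L^2(G)$. Since $\mathbb E(\lambda S)^2=2$,
$$\mathbb E[s_gs_{g'}]=\mathbb E[g(Y)g'(Y)].\tag{15}$$
Boundedness of $D_h$ gives $0\le\Lambda_x(Y)\le C(1+\xi)$. By (6) and Tonelli's theorem, $D_hd_n(x)$ is the mean of $n$ independent copies of $s_{\theta\Lambda_x}$. The limit is therefore $\mathbb G$. By uniform integrability,
$$\sqrt n\,\mathbb E\|D_hd_n\|_q\to\mathbb E\|\mathbb G\|_q.\tag{16}$$

**Necessity of $J_q<\infty$.** Suppose that $\sqrt n\,\|\widehat p_n-p\|_q$ is bounded in probability. Almost surely $\widehat\rho_\infty<1$ for large $n$, and then $|\widehat\rho_\infty-\rho_\infty|\le\|\widehat p_n-p\|_q$ by Proposition 3.1. The empirical mean of the $\xi_i$ is $\widehat\rho_\infty/\widehat\theta$. Hence $n^{-1/2}\sum_{i\le n}(\xi_i-\mathbb E\xi)$ is tight, and the converse of the central limit theorem gives $J_\infty<\infty$.

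Now let $q=1$. The uniform limit theorem applies, and shows that the variables $V_b=\int_1^b|\mathbb G(x)|\,dx$, $b>1$, form a tight family. Let $\varsigma(x)$ be the standard deviation of $\mathbb G(x)$. Then $\mathbb EV_b=\sqrt{2/\pi}\int_1^b\varsigma$ and $\mathbb EV_b^2\le(\int_1^b\varsigma)^2$. The Paley–Zygmund inequality forces $\int_1^\infty\varsigma<\infty$. By (3), $\Lambda_x(Y)\ge(1-p(x))(\xi-\log x)^+$, so
$$\varsigma(x)\ge\theta\,(1-p(x))\sqrt{\mathbb P(\xi>1+\log x)}.$$
Hence $J_1<\infty$.

**Lower bound in (4).** For bounded $g$, the path of models indexed by $tg$ is differentiable in quadratic mean at $t=0$, with score $s_g$. This is read from the density in Lemma A.3. These scores form a linear space. By Proposition 3.2(iii) and (15), the derivative of $p(x)$ along the path is, uniformly in $x$,
$$\theta\,\mathbb E[g(Y)\Lambda_x(Y)]=\mathbb E[s_g\,s_{\theta\Lambda_x}].$$
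By (15) again, $s_{\theta\Lambda_x}$ lies in the closure of the space of scores. It is therefore the efficient influence function of $p(x)$. The same holds after integration in $x$ over a bounded interval.

Let $\chi(f)$ be a vector of finitely many values of $f$ if $q=\infty$, and of integrals of $f$ over finitely many disjoint bounded intervals if $q=1$. Its $\ell^q$ norm satisfies $|\chi(f)|_q\le\|f\|_q$. We may assume that estimators take values in $[0,1]$.

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). For a differentiable vector parameter, a linear tangent set and a subconvex loss, it bounds the asymptotic maximal risk over the paths at $t=n^{-1/2}$ from below by the expected loss of the efficient Gaussian law. Any finite set of these alternatives eventually lies in $\mathcal V_\eta$. With the loss $b\wedge|\cdot|_q$, we get
$$\liminf_n\sqrt n\,R_{n,q}(\eta)\ge\mathbb E\big[b\wedge|\chi(\mathbb G)|_q\big].$$
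Let $b\to\infty$, and let the points increase to a dense set, or the intervals run through finer dyadic partitions of growing ranges. By continuity of $\mathbb G$, the right side increases to $\mathbb E\|\mathbb G\|_q$.

**Upper bound in (4).** In this step, constants do not depend on $\eta$. Couple the samples from $h$ and $h'\in\mathcal V_\eta$ by taking $\lambda'S_i'=\lambda S_i$ and a maximal coupling of $\xi_i$ and $\xi_i'$. Put $\zeta=\xi\mathbf 1_{\{\xi\ne\xi'\}}$ and $\zeta'=\xi'\mathbf 1_{\{\xi\ne\xi'\}}$. Both have tails at most $4\eta\,\mathbb P(\xi>z)$, and
$$e_n^{\xi'}-e_n^\xi=e_n^{\zeta'}-e_n^\zeta.$$
Using (6), (7) and $|h'-h|\le\eta h$, we obtain
$$\sqrt n\,\mathbb EN_q(d_n'-d_n)\le C\sqrt\eta,\qquad n\,\mathbb E\big[N_q(d'_n)^2\big]\le C.$$
Outside an event of probability at most $C/(n\eta^2)$, both $|\lambda\overline S_n-1|$ and $N_q(d_n')$ are at most $\eta$. Then $h'$ and its estimator are within $C\eta$ of $h$, and Proposition 3.2(iii) applies for small $\eta$. Hence
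$$\sqrt n\,\widehat R_{n,q}(\eta)\le\frac{\sqrt n\,\mathbb E\|D_hd_n\|_q+C\sqrt\eta+C\omega(C\eta)}{1-\eta}+\frac C{\sqrt n\,\eta^2}.$$
Let $n\to\infty$ using (16), and then $\eta\to0$. ∎

### B.5 Proof of Theorem 3.4

*(i)* This follows from $\widehat\rho_\infty\to\rho_\infty$ and Proposition 3.1.

*(ii)* Take $h'=(1+u)h$. For fixed $n$, $\mathrm{TV}\to0$ as $u\to0$. By (8), it is enough to find arbitrarily small $|u|$ with $\|p'-p\|_q\ge1$.

If $\rho_\infty=1$, take $u<0$. Then $p\equiv1$, while $p'$ vanishes at infinity. Otherwise $q=1$ and $\rho_\infty<1\le\rho_1$, and we take $u>0$ small. Proposition 3.2(iv) gives
$$p'(x)-p(x)\ge u\,(1-p'(2))\int_{\log x}^\infty U*h,\qquad x\ge2.$$
Since $\int e^z(U*h)(z)\,dz=\sum_{k\ge1}\rho_1^k=\infty$, we get $\|p'-p\|_1=\infty$.

*(iii)* For any model with $\rho_\infty<1$, we have $\kappa^\circ=e^{-z}\kappa$, so (2) gives $\psi(s+1)=(1-\rho_\infty)\psi^\circ(s)$. Equivalently, $\mu(dy)=(1-\rho_\infty)e^y\mu^\circ(dy)$.

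Now let $\rho_\infty=1$. Almost surely, $N_\infty(\widehat h_n^\circ-h^\circ)\le2\sup|\widehat h_n-h|\to0$. So $\widehat\mu_n^\circ$ and $\widehat W_n$ are defined for large $n$, and
$$1-\widehat p_n=(1-\widehat\rho_\infty)^+\,\widehat W_n.$$
Proposition 3.2(ii) and integration by parts show that $\widehat W_n\to W$ uniformly on bounded intervals. Moreover $\widehat\rho_\infty\to1$. If $J_\infty<\infty$, then (6) and (15) show that $\sqrt n(1-\widehat\rho_\infty)$ converges in law to $\theta J_\infty\mathcal N$. Both claims follow. ∎

### B.6 Proof of Theorem 3.5

We use the perpetuity representation of Henshaw et al. (2023). Put
$$\Pi_k=\prod_{i\le k}\frac{e^{-rS_i}}{Y_i},\qquad I_m=1+\sum_{k=1}^m(1-Y_k)\Pi_k.$$
By induction, $\Pi_k(Z_k-1)=x-I_k$ for $k\le\tau$. So $\{\tau\le m\}=\{I_m\ge x\}$. For $m\ge1$, write $I_m=1+VQ_m$ with $V=e^{-rS_1}$. Then $\mathbb P(V\le v)=v^\theta$ on $[0,1]$, and $V$ is independent of the positive increasing sequence $(Q_m)$.

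**The uniform norm.** Assume $\rho_\infty<1$. The laws of $I_m$, $1\le m\le\infty$, are continuous. Almost surely, the law of each $I_m$, $m<\infty$, under the estimated model converges weakly to the true one. Pólya's theorem gives $\|\widehat t_{m,n}-t_m\|_\infty\to0$. Applied to $I_k\uparrow I_\infty$, it also gives $\|\sum_{m>k}t_m\|_\infty\to0$. Both almost sure statements now follow from
$$\sum_{m\ge1}|\widehat t_{m,n}-t_m|\le2\sum_{m\le k}|\widehat t_{m,n}-t_m|+|\widehat p_n-p|+2\sum_{m>k}t_m.$$

**A bound on total variations.** From now on, assume $\rho_1<1$. Let $\beta_0=\delta_1$, and let $\beta_m$ be the law of $I_m$ minus that of $I_{m-1}$. Then $t_m(x)=\beta_m([x,\infty))$ for all $x>0$. We claim that
$$B=\sum_{m\ge0}\int u\,|\beta_m|(du)<\infty.\tag{17}$$
We have $\mathbb EI_\infty=1+\|p\|_1$ and $\mathbb EQ_\infty=(1+1/\theta)\|p\|_1$. In particular the terms $m=0,1$ are finite.

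For $0<b\le b'$, the laws of $bV$ and $b'V$ differ by a measure on $[0,b']$ of total absolute mass $2(1-(b/b')^\theta)$. So, for $m\ge2$,
$$\int u\,|\beta_m|(du)\le2\,\mathbb E[(1+Q_m)w_m],\qquad w_m=1-(Q_{m-1}/Q_m)^\theta.$$
First, $Q_mw_m\le(1\vee\theta)(Q_m-Q_{m-1})$, and the sum of these terms has finite mean.

Next, choose $a>0$ with $\mathbb P(\xi>a)>0$, and let $\iota$ be the first index with $\xi_\iota>a$. Since $w_m\le1\wedge\theta\log(Q_m/Q_{m-1})$,
$$\sum_{m\ge2}w_m\le\iota+\theta\log(Q_\infty/Q_\iota).$$
This has finite mean, because $\iota$ is geometric and independent of $(S_i)$, and $Q_\iota\ge(1-e^{-a})\exp(-r\sum_{i\le\iota}S_i)$. This proves (17). The bound is uniform on $\mathcal V_\eta$ when $(1+\eta)\rho_1<1$.

**The $L^1$ norm.** For $x>1$, define
$$Pf(x)=\mathbb Ef(xY),\qquad Lf(x)=\int_0^\infty\theta e^{-\theta t}f\big(1+(x-1)e^t\big)\,dt.$$
By the Markov property, $t_m=LPt_{m-1}$ on $(1,\infty)$. If $f\ge0$ vanishes on $(0,1]$, changes of variables give
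$$\|LPf\|_1=\gamma\|f\|_1,\qquad\gamma=\frac{\theta\,\mathbb E[1/Y]}{\theta+1}=\frac{\theta+\rho_1}{\theta+1}<1.$$
Applied to the estimated model, this proves (5).

For a second model, put
$$\Delta=|\theta'-\theta|+\int_0^1\big|(G'-G)((0,y])\big|\,y^{-2}dy.$$
On $L^1(1,\infty)$ we have $\|L'\|\le1$. We also have $\|L'-L\|\le\Delta$, since $|\partial_\theta(\theta e^{-\theta t})|\le1$. From $Pt_m(x)=\int G((0,u/x])\,\beta_m(du)$ and the substitution $y=u/x$,
$$\sum_{m\ge0}\|Pt_m\|_1\le B\,\mathbb E[1/Y],\qquad\sum_{m\ge0}\|(P'-P)t_m\|_1\le B\Delta.$$
On $(1,\infty)$,
$$t_m'-t_m=L'P'(t'_{m-1}-t_{m-1})+L'(P'-P)t_{m-1}+(L'-L)Pt_{m-1},$$
and $t'_{m-1}-t_{m-1}$ vanishes on $(0,1]$. If $\gamma'<1$, all the sums are finite, and summing over $m$ yields
$$\sum_{m\ge1}\|t'_m-t_m\|_1\le\frac{B\,(1+\mathbb E[1/Y])}{1-\gamma'}\,\Delta.\tag{18}$$
For small $\Delta$ we have $\gamma'\le(1+\gamma)/2$.

For the estimated model, $\Delta=|\widehat\theta-\theta|+N_1(e_n^\xi)$. By Lemmas A.1 and A.2 and Chebyshev's inequality for $\overline S_n$, it tends to $0$ almost surely and satisfies $\mathbb E[1\wedge\Delta]\le C\varepsilon_{n,1}$. All constants are uniform when the true model ranges over $\mathcal V_\eta$. Together with (18) and (5), this proves the almost sure statements and the upper bound.

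Finally, any estimators $\widetilde t_m$ give an estimator $\widetilde p=1\wedge\sum_m\widetilde t_m^{\,+}$ with $\|\widetilde p-p'\|_1\le\sum_m\|\widetilde t_m-t_m'\|_1$. The lower bound thus follows from Theorem 3.3(ii). ∎
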